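# A Short Proof of the Class Transition in the Denoising of Hierarchical Data

Claude

*Autonomous unpublished manuscript*

**Significance.** A denoiser acting on hierarchical data can lose the class of a sample abruptly while keeping many of its details. The mean-field theory of this effect is reduced here to one counting observation and one algebraic identity. The identity also locates the transition and determines exactly when it occurs.

**Abstract.** Sclocchi, Favero and Wyart found a phase transition in the mean-field denoising of the Random Hierarchy Model. Past a critical noise, the probability of recovering the class falls to chance, whereas low-level features degrade gradually. We give a short, self-contained proof of this result for every alphabet size, branching factor and number of synonyms. A single average over the production rules yields both message-passing recursions. Each upward step multiplies a signal-to-noise ratio by a strictly increasing gain, which determines the whole phase diagram. Each downward step is a contraction, so low-level features have no jump. The proof reveals one extra hypothesis, needed only when there are fewer synonyms than branches.

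---

Adding noise to a datum and then denoising it is a way of asking which of its features are robust [1, 2]. Sclocchi, Favero and Wyart [1] studied this experiment on the Random Hierarchy Model (RHM) [3], in which data are generated by random rules on a tree. Their mean-field theory predicts that *(i)* the class survives weak noise if the rules are sparse enough; *(ii)* in a deep tree it is lost at a sharp threshold; and *(iii)* low-level features change gradually and remain partly recoverable beyond that threshold.

In this work, we derive all three predictions from the same elementary calculation. Its central point is that the upward recursion factorizes once a belief is measured by its excess over the belief in a wrong symbol.

### A. Our contributions

The derivation in [1] sorts tuples by Hamming distance, averages over the rules in two stages, uses a multivariate hypergeometric law and resums a binomial series. A second hypergeometric calculation handles the downward messages. We replace all of this by the mean of one entry of the rule table, Eq. 9, which follows from symmetry.

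The fixed points of the resulting map are described in [1] through its slope at zero noise and a plot. We factorize the map instead (Eq. 7). Existence, uniqueness, stability and basins of attraction then follow from one monotonicity check. The gradual behavior of low-level features, obtained in [1] by evaluating the recursions, follows from one more derivative bound.

Like the analytical result of [1], our theorem concerns the mean-field equations for a simplified noise, the $\epsilon$-process. The findings of [1] on Gaussian noise and on images are numerical, and we do not address them. As a supplement, we prove that the mean-field class probability becomes exact for large alphabets.

**Organization of the paper.** Section 1 defines the data, and Section 2 the denoiser and its mean-field version. Section 3 states and interprets the theorem. SI Appendix 1 contains the entire proof. SI Appendix 2 contains the supplement, on which the theorem does not depend.

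### B. Related work

**Denoising of hierarchical data.** The $\epsilon$-process, the mean-field prescription, the recursions of Eqs. 3–5 and the criterion of Eq. 8 are due to [1]. The same theory is used in [5, 6] to obtain a diverging correlation length. We know of no shorter derivation than that of [1]. Kang et al. [7] reach the related condition $sf=1$ by a branching estimate for repeated denoising steps. The large-alphabet scaling of SI Appendix 2 is used in [12] for a learning problem.

**Thresholds of recursions.** Comparing the odds before and after one step is a classical way to show that a threshold is unique. It goes back to Moore and Shannon [8]; see [9] and [10, Theorem 2.4] for recent treatments on hierarchical lattices. Those works concern monotone Boolean functions. We borrow the idea, with the odds shifted so that chance level sits at zero. Our downward estimate is a scalar instance of Birkhoff's contraction principle for positive maps [11]. Both estimates are proved directly below.

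## 1. The hierarchical model

Fix integers $v\ge2$, $s\ge2$ and $1\le m\le v^{s-1}$. Consider an $s$-ary tree with leaves at level $0$ and root at level $L$. Each node carries one of $v$ symbols, and the root symbol is the *class*.

Independently at each level $1,\dots,L$, every symbol $y$ is assigned $m$ tuples $\mathbf x=(x_1,\dots,x_s)$, called its synonyms. The $mv$ tuples are drawn uniformly without replacement from the $v^s$ possible ones. We write $\psi(y,\mathbf x)=1$ if $\mathbf x$ is assigned to $y$, and $\psi(y,\mathbf x)=0$ otherwise. A datum is generated by drawing a uniform class and repeatedly expanding each symbol into a uniformly chosen synonym.

We use the notation

$$
N=v^s-1,\qquad f=\frac{mv-1}{N}\le1,\qquad S(z)=1+z+\dots+z^{s-1}.
$$

This is the rule density $f$ used in the appendix of [1]. It differs from $m/v^{s-1}$ by $O(v^{-s})$.

## 2. Denoising by message passing

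Fix a reference datum, and denote its symbols at all levels by bars. A probability vector on the alphabet has *type $p$* if it gives weight $p$ to the reference symbol and $(1-p)/(v-1)$ to each other symbol.

**Initialization.** In the $\epsilon$-process, with $\epsilon\in[0,1]$, each leaf sends an upward message of type

$$
p_0=1-\epsilon+\epsilon/v.
$$

The downward message at the root is uniform, so it has type $q_L=1/v$.

**Iteration.** Belief Propagation (BP) [4] updates the messages between a parent and its children by

$$
\tilde\nu_\uparrow(y)=\sum_{\mathbf x}\psi(y,\mathbf x)\prod_{i=1}^s\nu_{\uparrow,i}(x_i),\tag{1}
$$

$$
\tilde\nu_\downarrow(x_1)=\sum_{y,x_2,\dots,x_s}\psi(y,\mathbf x)\,\nu_\downarrow(y)\prod_{i=2}^s\nu_{\uparrow,i}(x_i),\tag{2}
$$

followed by normalization. The other children are treated like the first. The marginal at a node is the normalized product of its upward and downward messages.

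**Mean-field prescription.** Following [1], at each step we hold the incoming messages fixed and average Eqs. 1 and 2 over $\psi$, conditioned on the reference rule $\psi(\bar y,\bar{\mathbf x})=1$. We then normalize. We denote this average by $\langle\cdot\rangle$, and the resulting marginal of the reference symbol at level $\ell$ by $P_L^{(\ell)}(\epsilon)$.

## 3. Mean-field theory of the transition

Define

$$
m_-=\frac{s}{S(1/v)},\qquad m_+=\frac{S(v)}{s}.
$$

**Theorem.**

**(a) Recursions.** *The upward and downward mean-field messages at level $\ell$ have types $p_\ell$ and $q_\ell$, where $p_{\ell+1}=F(p_\ell)$, $q_\ell=F_\downarrow(q_{\ell+1},p_\ell)$, and*

$$
F(p)=\frac{p^s+f\frac{m-1}{mv-1}(1-p^s)}{p^s+f(1-p^s)},\tag{3}
$$

$$
F_\downarrow(q,p)=\frac{Nqp^{s-1}+(m-q)(1-p^{s-1})}{Nqp^{s-1}+(m-q)(v-p^{s-1})}.\tag{4}
$$

*The marginals are*

$$
P_L^{(\ell)}=\frac{p_\ell q_\ell}{p_\ell q_\ell+(1-p_\ell)(1-q_\ell)/(v-1)}.\tag{5}
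$$

*In particular, the class is recovered with probability $P_L^{(L)}=p_L$.*

**(b) Class transition.** *The map $F$ fixes $1/v$ and $1$, with $F'(1/v)=m_-/m$ and $F'(1)=m/m_+$. Moreover $m_-<m_+$, and there are three regimes.*

1. *If $m\ge m_+$, then $p_L\to1/v$ as $L\to\infty$ for every $\epsilon>0$.*
2. *If $m\le m_-$, then $p_L\to1$ for every $\epsilon<1$.*
3. *If $m_-<m<m_+$, both endpoints are attractive and $F$ has exactly one fixed point $p^*$ in $(1/v,1)$. It is repulsive and solves $S(vp^*)=mS(p^*)$. With $\epsilon^*=v(1-p^*)/(v-1)$,*

$$
\lim_{L\to\infty}p_L=\begin{cases}1,&\epsilon<\epsilon^*,\\ p^*,&\epsilon=\epsilon^*,\\ 1/v,&\epsilon>\epsilon^*.\end{cases}\tag{6}
$$

**(c) Low-level features.** *For fixed $\ell$, the functions $P_L^{(\ell)}$ converge uniformly on $[0,1]$, as $L\to\infty$, to a continuous function $P_\infty^{(\ell)}$. It exceeds $1/v$ for every $\epsilon<1$. If $m\ge2$, it is less than $1$ for every $\epsilon>0$.*

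The proof is given in SI Appendix 1.

**Upward process.** For a message of type $p$, let $u(p)=(vp-1)/(1-p)$. This is the relative excess of the reference weight over the weight of a wrong symbol. It vanishes at chance level and diverges at certainty. Part (b) rests on the identity

$$
\boxed{\,u(F(p))=g(p)\,u(p),\qquad g(p)=\frac{S(vp)}{m\,S(p)}\,}\tag{7}
$$

in which the gain $g$ is strictly increasing. A signal that is amplified at one level is therefore amplified more at the next, and likewise for attenuation. The transition occurs where $g=1$.

Rearranging the inequality $m<m_+$ gives

$$
sf<1+\frac{1-1/m}{v-1},\tag{8}
$$

which is the exact form of the criterion $sf<1$ in [1].

The inequality $m>m_-$ is absent from [1]. It holds whenever $m\ge s$, because $m_-<s$, but it cannot be dropped. For $(v,s,m)=(4,3,2)$ we have $sf=1/3$, yet $F'(1/v)=8/7$ and there is no transition.

For $s=2$ the threshold is explicit:

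$$
p^*=\frac{m-1}{v-m},\qquad \epsilon^*=\frac{v(v+1-2m)}{(v-1)(v-m)}.
$$

At $v=32$ and $m=8$ this gives $\epsilon^*=68/93\approx0.731$. The value reported in [5] at depth $9$ is about $0.74$.

**Downward process.** For $m\ge2$, each downward step contracts the logarithm of the likelihood ratio, uniformly in the noise. A node far below the root thus barely feels the jump of the class. Part (c) is the precise sense in which low-level features evolve smoothly: at finite depth all the curves are continuous, but only the class develops a jump as $L\to\infty$.

**Reconstruction probabilities.** In the third regime we have $m>m_->1$, so $1/v<P_\infty^{(\ell)}<1$ for $0<\epsilon<1$. Compare this with Eq. 6 at fixed $\ell$ and $\epsilon$, for large $L$. The class is more reliable than a level-$\ell$ feature when $0<\epsilon<\epsilon^*$, and less reliable when $\epsilon^*<\epsilon<1$. This is the inversion of the curves described in [1].

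## 4. Conclusions

The mean-field transition of the RHM comes down to a ratio of two geometric sums crossing the value $m$. Its values at the two endpoints delimit the range of synonym numbers for which a transition exists. The contrasting behavior of low-level features comes from the contraction of the downward recursion.

For exact BP in the $\epsilon$-process, SI Appendix 2 establishes the class transition when the alphabet size tends to infinity before the depth. Exact BP at fixed alphabet size, and Gaussian noise, would require control of the fluctuations of the messages at all depths. We leave these cases open.

---

# Supporting Information

## SI Appendix 1. Proof of the theorem

### A. The averaged rule: part (a)

Given the reference rule, the $N$ tuples other than $\bar{\mathbf x}$ are exchangeable, and exactly $m-\delta_{y,\bar y}$ of them are assigned to $y$. Hence

$$
N\langle\psi(y,\mathbf x)\rangle=\begin{cases}N\delta_{y,\bar y},&\mathbf x=\bar{\mathbf x},\\ m-\delta_{y,\bar y},&\mathbf x\ne\bar{\mathbf x}.\end{cases}\tag{9}
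$$

Eqs. 1 and 2 are linear in $\psi$, so this is the only average we need.

Let the children send messages of type $p$. Their product gives mass $p^s$ to $\bar{\mathbf x}$ and $1-p^s$ to all other tuples together. Therefore

$$
N\langle\tilde\nu_\uparrow(y)\rangle=m(1-p^s)+\delta_{y,\bar y}\big[(vp)^s-1\big].\tag{10}
$$

Let the parent send a message of type $q$. Summing Eq. 9 against it gives $Nq$ at $\bar{\mathbf x}$ and $m-q$ at every other tuple. The siblings give mass $p^{s-1}$ to $(\bar x_2,\dots,\bar x_s)$. Therefore

$$
N\langle\tilde\nu_\downarrow(x_1)\rangle=\begin{cases}Nqp^{s-1}+(m-q)(1-p^{s-1}),&x_1=\bar x_1,\\ m-q,&x_1\neq\bar x_1.\end{cases}\tag{11}
$$

Both outputs are constant on the wrong symbols. Normalizing them gives Eqs. 3 and 4. Normalizing the product of two messages of types $p_\ell$ and $q_\ell$ gives Eq. 5. ∎

### B. Upward iteration: part (b)

Eq. 10 shows that $F$ fixes $1/v$ and $1$, and maps $(1/v,1)$ into itself. On that interval, the same equation gives

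$$
u(F(p))=\frac{(vp)^s-1}{m(1-p^s)}=\frac{vp-1}{1-p}\cdot\frac{S(vp)}{mS(p)},
$$

which is Eq. 7. The gain is strictly increasing, because

$$
m\,p\,S(p)^2g'(p)=\sum_{0\le j<k<s}(k-j)(v^k-v^j)\,p^{j+k}>0.
$$

Its endpoint values are $g(1/v)=m_-/m$ and $g(1)=m_+/m$. In particular, $m_-<m_+$.

Write $u_\ell=u(p_\ell)$, and take $p_0\in(1/v,1)$. Since $u$ and $g$ are both increasing, induction on Eq. 7 gives:

- if $g(p_0)>1$, then $u_\ell\ge g(p_0)^\ell u_0\to\infty$, so $p_\ell\to1$;
- if $g(p_0)<1$, then $u_\ell\le g(p_0)^\ell u_0\to0$, so $p_\ell\to1/v$;
- if $g(p_0)=1$, then $p_0$ is fixed.

If $m\ge m_+$, then $g<1$ throughout $(1/v,1)$. If $m\le m_-$, then $g>1$ throughout. Otherwise $g$ crosses $1$ at exactly one point $p^*$. Since $p_0$ decreases with $\epsilon$, this gives the three regimes and Eq. 6.

For the slopes, differentiate Eq. 7 at a fixed point $p<1$ to get

$$
F'(p)=g(p)+g'(p)\,u(p)/u'(p).
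$$

Thus $F'(1/v)=g(1/v)$ and $F'(p^*)>1$. Finally, letting $p\to1$ in Eq. 7 gives $(1-F(p))/(1-p)\to1/g(1)$, which is $F'(1)$. ∎

### C. Downward iteration: part (c)

Describe a downward message of type $q$ by its likelihood ratio $r=(v-1)q/(1-q)$, which equals $1$ at the root. Eqs. 5 and 11 become

$$
P_L^{(\ell)}=\frac{p_\ell r_\ell}{p_\ell r_\ell+1-p_\ell},\qquad r_\ell=R_{p_\ell}(r_{\ell+1}),\tag{12}
$$

where

$$
R_p(r)=1-p^{s-1}+p^{s-1}h(r),\qquad h(r)=\frac{Nr}{(m-1)r+m(v-1)}.
$$

The function $h$ is increasing and $h(1)=1/f\ge1$. Hence every $r_\ell\ge1$, and $P_L^{(\ell)}\ge p_\ell$. By part B, $p_\ell>1/v$ when $\epsilon<1$, and $p_\ell$ does not depend on $L$. This proves the lower bound, once the limit is known to exist.

Suppose $m\ge2$. Then $h\le N$, so $R_p$ maps $[1,N]$ into itself. On this interval,

$$
0\le\frac{d\log R_p}{d\log r}\le\frac{d\log h}{d\log r}=\frac{m(v-1)}{(m-1)r+m(v-1)}\le\kappa:=\frac{mv-m}{mv-1}<1.
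$$

Compare trees of depths $L$ and $L'>L$. At level $L$, their values of $\log r$ differ by at most $\log N$. Below that level, both undergo the same contractions. The marginal $P$ in Eq. 12 satisfies $\partial P/\partial\log r=P(1-P)\in[0,1/4]$, so

$$
\sup_{\epsilon\in[0,1]}\big|P_{L'}^{(\ell)}-P_L^{(\ell)}\big|\le\tfrac14\,\kappa^{L-\ell}\log N.
$$

The continuous functions $P_L^{(\ell)}$ therefore converge uniformly, and their limit is continuous. For $\epsilon>0$ we have $p_\ell<1$ and $r_\ell\le N$, so the limit is less than $1$.

If $m=1$, then $h(r)=S(v)r\ge1+v^{s-1}r$ for $r\ge1$. Since $p\ge1/v$, this gives $R_p(r)\ge r+1$. Thus $r_\ell\ge1+L-\ell$, and $P_L^{(\ell)}\to1$ uniformly. ∎

## SI Appendix 2. Exactness for large alphabets

**Proposition.** *Fix $s$, $L$ and $\epsilon$, and let $v\to\infty$ with $f\to f_\infty\in(0,1]$. Draw the rules and the reference datum from the RHM, and run exact BP for the $\epsilon$-process. Then the marginal of the reference class differs from $p_L$ by a quantity that tends to zero in probability.*

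*Proof.* We show by induction on $\ell$ that the exact upward message at each node of level $\ell$ satisfies

$$
\nu_\uparrow(\bar x)-p_\ell\to0,\qquad \max_{x\ne\bar x}\nu_\uparrow(x)\to0
$$

in probability. This is immediate at the leaves. At the root it is the desired claim.

Take a node at level $\ell+1$. Condition on the reference symbols in its subtree, including its own, and on the rules of levels at most $\ell$. This fixes the incoming messages. The symbol $\bar y$ is independent of the node's rule table $\psi$, and the likelihood of $\bar{\mathbf x}$ given $\bar y$ is $\psi(\bar y,\bar{\mathbf x})/m$. Given $\bar{\mathbf x}$, the lower symbols and rules do not depend on $\psi$. So $\psi$ is conditionally uniform subject to the reference rule.

Set

$$
w(\mathbf x)=\prod_i\nu_{\uparrow,i}(x_i),\qquad \bar w=w(\bar{\mathbf x}),\qquad \eta=\max_{\mathbf x\ne\bar{\mathbf x}}w(\mathbf x).
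$$

By induction, $\bar w-p_\ell^s\to0$ and $\eta\to0$ in probability.

The sum of $w$ over a uniform $k$-subset of the $N$ other tuples has variance at most

$$
\frac kN\sum_{\mathbf x\ne\bar{\mathbf x}}w(\mathbf x)^2\le\frac{k\eta}{N},
$$

because distinct membership indicators have nonpositive covariance. Apply this bound to each $\tilde\nu_\uparrow(y)$, with $k=m-\delta_{y,\bar y}$, and to $Z=\sum_y\tilde\nu_\uparrow(y)$, with $k=mv-1$. We obtain

$$
\sum_y\operatorname{Var}\tilde\nu_\uparrow(y)\le\eta,\qquad \operatorname{Var}Z\le\eta.
$$

By Chebyshev's inequality and a union bound, all these quantities are simultaneously within $o(1)$ of their conditional means, with probability tending to one. By Eq. 9, the means are

$$
\langle\tilde\nu_\uparrow(\bar y)\rangle=\bar w+\tfrac{m-1}{N}(1-\bar w),\qquad \langle Z\rangle=\bar w+f(1-\bar w)\ge f,
$$

and $\langle\tilde\nu_\uparrow(y)\rangle\le m/N\to0$ for $y\ne\bar y$. Since $f$ stays bounded away from zero, dividing by $Z$ and comparing with Eq. 3 completes the induction. ∎

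In this limit $p_0\to1-\epsilon$, and $F$ converges uniformly to the map $p\mapsto p^s/[p^s+f_\infty(1-p^s)]$. This map multiplies the odds $p/(1-p)$ by $1/[f_\infty S(1/p)]$, a gain that increases strictly from $0$ to $1/(sf_\infty)$ on $(0,1)$. The argument of SI Appendix 1.B applies unchanged.

Consequently, when $v\to\infty$ and then $L\to\infty$, exact BP has a class transition at a positive noise level if and only if $sf_\infty<1$. The threshold is the unique $\epsilon^*\in(0,1)$ with

$$
f_\infty\,S\!\left(\frac1{1-\epsilon^*}\right)=1.
$$
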